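# Adaptive quantile regression with leading constant one

Claude

*Autonomous unpublished manuscript*

We study quantile regression with fixed design, an arbitrary dictionary of $m$ functions, and an unknown margin function $J$. An estimator is compared with $1+\delta$ times the excess risk of the best $d$-term approximation. With $r=\sqrt{d\log(em/d)/n}$, we obtain a remainder of order $rJ^{-1}(r/(\delta+\sqrt r))$ for all $0\le\delta\le1$, and we prove a matching lower bound. Leading constant one therefore requires no curvature away from the true quantile. For linear $J$, the optimal remainder at $\delta=0$ is $(d\log(em/d)/n)^{3/4}$. No eigenvalue, moment or density conditions are used, and the upper bounds hold for all quantile levels at once.

## 1. INTRODUCTION

Let $Y_1,\dots,Y_n$ be independent real responses, observed at fixed covariables $x_1,\dots,x_n$, and let $F_i$ be the distribution function of $Y_i$. We identify a function $g$ with the vector of its values $g_i=g(x_i)$, and write
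$$\langle f,g\rangle=\frac1n\sum_{i=1}^nf_ig_i,\qquad \|g\|^2=\langle g,g\rangle .$$
For $0<\beta<1$, the target is a function $g_0$ such that $g_{0,i}$ is a $\beta$-quantile of $F_i$ for each $i$. Up to a term free of $g$, the quantile loss of [11] and its expectation are
$$\Gamma_n(g)=\frac1n\sum_{i=1}^n\int_0^{g_i}(1\{Y_i\le y\}-\beta)\,dy,\qquad \Gamma(g)=\frac1n\sum_{i=1}^n\int_0^{g_i}(F_i(y)-\beta)\,dy. \tag{1}$$
Both are convex and 1-Lipschitz for $\|\cdot\|$. The excess risk is $\mathcal E(g)=\Gamma(g)-\Gamma(g_0)\ge0$.

Let $\psi_1,\dots,\psi_m$ be any functions, and let the model class $\mathcal G$ be a nonempty subset of their linear span. We denote by $d_g$ the least number of $\psi_j$ needed to represent $g$.

**Margin condition.** This condition holds on a set $\mathcal H$ if, for a nondecreasing function $J\ge0$,
$$\mathcal E(h)\ge\|h-g_0\|\,J(\|h-g_0\|),\qquad h\in\mathcal H. \tag{2}$$

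The domain of $J$ is an interval that starts at zero and contains the distances involved. We put $J^{-1}(u)=\sup\{\xi:J(\xi)\le u\}$, with $\sup\emptyset=0$.

Van de Geer [18, Theorem 1] considered the $L_1$-penalized estimator under (2) on a convex $\mathcal G$. There $m\le n$, and the Gram matrix has its eigenvalues in $[\lambda_{\min}^2,1]$, with $\lambda_{\min}>0$. For $0<\delta\le1$ and an oracle $g$, the main terms of her bound on the excess risk are
$$(1+\delta)^2\Big[\mathcal E(g)+\frac{2\rho}{\delta^2}J^{-1}\Big(\frac{4\rho}{\delta}\Big)\Big],\qquad \rho\asymp\frac1{\lambda_{\min}}\sqrt{\frac{d_g\log n}{n}}. \tag{3}$$
Later work allows $m>n$ under weaker conditions on the design [19,4], replaces the logarithm by $\log(em/d)$ for Lipschitz losses [1], and treats $L_0$-penalties [7]. The benchmark in [1] minimizes the risk over a whole convex class, and a Bernstein condition is assumed around that minimizer. For bounded losses and random design, margin-adaptive model selection with a leading constant above one is developed in [12,2].

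Our main concern is $\delta=0$. This case matters when no sparse function is close to $g_0$, because $\delta\mathcal E(g)$ then dominates the remainder. The fast-rate inequalities known to us that have leading constant one against an arbitrary competitor use curvature at all points. They are available for least squares [3,16,8], for strongly convex losses [14,22], and for differentiable losses under a two-point margin condition [20,9]. In [9] the inequality is sharp for Huber loss but not for absolute loss. For hinge loss and random design, Lecué [13] showed that a margin condition at the target does not improve the square-root rate of aggregation when the approximation error is of order one.

We show that in the present setting it does. It suffices that (2) holds on a *box*, by which we mean a product of intervals containing $\mathcal G$ and $g_0$. This asks more than (2) on $\mathcal G$, but it is the form in which the condition is verified in [18, Example 1]. To cover curvature at all points as well, define
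$$\Delta(f,g)=\frac{\Gamma(f)+\Gamma(g)}2-\Gamma\Big(\frac{f+g}2\Big),$$
and define $\Delta_n$ in the same way from $\Gamma_n$.

**Two-point margin condition.** For a nondecreasing function $H\ge0$,
$$\Delta(f,g)\ge\|f-g\|\,H(\|f-g\|),\qquad f,g\in\mathcal G. \tag{4}$$

**Example 1.** Let $\alpha\ge1$. Suppose that $|F_i(y)-\beta|\ge(|y-g_{0,i}|/\sigma)^\alpha$ on the $i$-th side of a box, for each $i$. Integration and Jensen's inequality give (2) on the box, with $J(\xi)=(\xi/\sigma)^\alpha/(\alpha+1)$. The $F_i$ may have atoms and gaps, so $\Gamma$ may be affine on large parts of the box.

If $F_i(y')-F_i(y)\ge((y'-y)/\sigma)^\alpha$ for *all* $y<y'$ on the $i$-th side, then (4) holds with $H(\xi)=\frac14(\xi/2\sigma)^\alpha$.

Section 2 describes the oracle and the estimator. Section 3 contains the oracle inequalities (Theorem 1), their optimality (Theorem 2), and a limit to adaptation at $\delta=0$ (Theorem 3). Section 4 works out the rates for power-type margins. The proofs are in Section 5.

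## 2. THE ORACLE AND THE ESTIMATOR

For $S\subseteq\{1,\dots,m\}$, let $V_S$ be the span of $\{\psi_j:j\in S\}$. Put $D(S)=2+|S|$ if $S=\{1,\dots,|S|\}$ or $S=\emptyset$, and $D(S)=2+|S|+\log\binom m{|S|}$ otherwise. Then
$$\dim V_S\le D(S),\qquad \sum_Se^{-D(S)}\le\frac{2e^{-2}}{1-e^{-1}}<\frac12. \tag{5}$$
The complexity of $g$ is measured by
$$D_g=\min\{D(S):g\in V_S\},\qquad r_g=128\sqrt{D_g/n}. \tag{6}$$
Thus $D_g\le2+2d_g\log(em/d_g)$, with $D_0=2$. An oracle balances $\mathcal E(g)$ against a remainder that increases with $r_g$. Our inequalities hold simultaneously in $g$, and so they apply to every oracle.

To motivate the estimator, suppose there are only two candidates, $f$ and $g$. The difference $\Gamma(f)-\Gamma(g)$ can be estimated with an error proportional to $\|f-g\|$. If the comparison is inconclusive, one would like to combine the two so that the risk falls below their average risk. The midpoint gains $\Delta(f,g)$, which may be zero.

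Consider instead $Y_i$ truncated to the interval between $f_i$ and $g_i$. For $\beta=1/2$, its expected gain in coordinate $i$ is the integral of $(F_i-1/2)^2$ over that interval. This depends on the *slope* of the risk, which (2) controls.

We now give the general construction. Assume that $\mathcal G$ is bounded; its diameter will not enter the bounds. Fix any $\varepsilon>0$, and a finite set $\mathcal F\subseteq\mathcal G$ that contains an $\varepsilon$-net of each $\mathcal G\cap V_S$, consisting of points of that set. Given a function $w\ge0$, let
$$U(f,g)=\Gamma_n(f)-\Gamma_n(g)+\tfrac12\Delta_n(f,g)+(r_f-3r_g)\|f-g\|+w(\|f-g\|). \tag{7}$$
For a probability vector $\pi$ on $\mathcal F$, let $\mathbf E_\pi$ denote expectation over independent $f,f'$ with law $\pi$, the data being held fixed. Choose $\pi$ such that
$$\mathbf E_\pi U(f,g)\le\mathbf E_\pi U(f,f')\qquad\text{for all }g\in\mathcal F. \tag{8}$$
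This says that $\pi$ is a symmetric equilibrium of the game in which playing $g$ against $f$ earns $U(f,g)$. Every finite symmetric game has such an equilibrium [15]. We take the lexicographically smallest one. The estimator is
$$\hat g_i=\bar g_i+\frac14\,\mathbf E_\pi\int_{f_i\wedge f_i'}^{f_i\vee f_i'}(\beta-1\{Y_i\le y\})\,dy,\qquad\text{where }\bar g=\mathbf E_\pi f. \tag{9}$$
(If some covariables coincide and share the same $F_i$, average $\hat g$ over them. By convexity this does not increase the risk.)

Building estimators from penalized pairwise comparisons is an established idea; see [5]. Rewarding a mixture for its spread, and paying for the reward by a gain in Jensen's inequality, is the principle of $Q$-aggregation [8,14]. What we add is the equilibrium (8), in which the reward may be linear in the distance, and the correction term in (9).

## 3. ADAPTATION

The numerical constants below are explicit but far from the best possible. The functions $J$ and $H$ may depend on $\beta$.

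**Theorem 1.** *Let $t>0$ and $\rho_g=4r_g+6\sqrt{t/n}$. On an event of probability at least $1-e^{-t}$, the following statements hold for all $\beta\in(0,1)$, $\lambda\ge0$ and $g\in\mathcal G$. In (a), (b) and (c), the estimator uses $w(\xi)=\lambda\xi$.*

*(a) If (2) holds on $\mathcal G$, then for all $0<\delta\le1$,*
$$\mathcal E(\hat g)\le(1+\delta)\mathcal E(g)+4(\rho_g+\lambda)J^{-1}\Big(\frac{5(\rho_g+\lambda)}\delta\Big)+2\varepsilon .$$

*(b) If (2) holds on a box and $\rho_g\le\lambda$, then*
$$\mathcal E(\hat g)\le\mathcal E(g)+2\lambda J^{-1}(\sqrt{8\lambda})+\varepsilon .$$

*(c) If (4) holds, then*
$$\mathcal E(\hat g)\le\mathcal E(g)+(\rho_g+\lambda)H^{-1}(2(\rho_g+\lambda))+\varepsilon .$$

*(d) If (2) holds on a box and the estimator uses $w(\xi)=\xi J(\xi/2)^2/8$, then*
$$\mathcal E(\hat g)\le\mathcal E(g)+2\rho_gJ^{-1}(\sqrt{8\rho_g})+\varepsilon .$$

*Parts (a) and (c) also hold for $\bar g$, which belongs to $\mathcal G$ when $\mathcal G$ is convex.*

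With $\lambda=0$, the estimator uses no knowledge of $J$, $H$, $\delta$, $t$ or the sparsity. Part (a) then implies a bound of the form (3), up to numerical constants. It removes the factors $1/\lambda_{\min}$ and $1/\delta^2$, replaces $\log n$ by $\log(em/d_g)$, and places no restriction on $m$ or $n$. It also extends to unbounded $\mathcal G$; see the remark in Section 5. By (c), the same estimator has leading constant one whenever the risk is curved at all points.

Part (b) is the main result. It gives leading constant one from the margin at $g_0$ alone, with $J$ unknown. The parameter $\lambda$ specifies how complex the competitors may be.

There are two limitations. Unlike the $L_1$-penalized estimator, ours comes with no efficient algorithm. Also, (b) and (d) concern the risk at the observed covariables, since the correction in (9) is defined only there.

For the lower bounds, take $\beta=1/2$. Call $J:[0,1]\to[0,1/4]$ *admissible* if it is continuous and $J(\xi)/\xi$ is positive and nondecreasing on $(0,1]$. Let $\mathcal P(J)$ be the set of product laws for which $g_0\in[0,1]^n$ and (2) holds on $[0,1]^n$. From now on, $c$ and $C$ are positive universal constants whose values may change.

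**Theorem 2.** *Let $1\le d\le m$ and $r=\sqrt{d\log(em/d)/n}\le1/2$. There are functions $\psi_1,\dots,\psi_m$ with the following property, where $\mathcal G$ is the intersection of their span with $[0,1]^n$. For every admissible $J$, every $0\le\delta\le1$ and every estimator $\tilde g$, some $\mathbf P\in\mathcal P(J)$ satisfies*
$$\mathbf P\Big(\mathcal E(\tilde g)\ge(1+\delta)\inf_{g\in\mathcal G,\ d_g\le d}\mathcal E(g)+c\,rJ^{-1}\Big(\frac r{\delta+\sqrt r}\Big)\Big)\ge\frac1{400}. \tag{10}$$
*If $\tilde g$ takes its values in the span of the $\psi_j$, then $\delta+\sqrt r$ may be replaced by $\delta+r$.*

For admissible $J$ one has
$$J^{-1}(Ku)\le KJ^{-1}(u),\qquad K\ge1. \tag{11}$$
Fix $t\ge6$ and take $\lambda=\max\{\rho_g:d_g\le d\}$, which is at most of order $r$. The better of (a) and (b) then matches (10), apart from the arbitrarily small $\varepsilon$. Hence, in the worst case over dictionaries, the optimal remainder has order
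$$rJ^{-1}\Big(\frac r{\delta+\sqrt r}\Big),\qquad0\le\delta\le1, \tag{12}$$
and a single estimator attains it for all $\delta$ and all admissible $J$.

At $\delta=0$, estimators with values in the span cannot have a remainder below $cr$. This includes all estimators obtained by penalizing the coefficients. A correction that leaves the span, as in (9), is therefore necessary.

Part (b) adapts to $J$ for a given complexity, and part (d) adapts to the complexity for a given $J$. No estimator can do both.

**Theorem 3.** *Let $n=m=d^3$, where $d$ is a sufficiently large power of two, and let $\mathcal G=[0,1]^n$. There is a basis $\psi_1,\dots,\psi_n$ with the following property. Suppose that an estimator $\tilde g$ and a number $A$ satisfy*
$$\mathbf P\Big(\mathcal E(\tilde g)\le\mathcal E(g)+A\sigma(D_g/n)^{3/4}\ \text{ for all }g\in\mathcal G\Big)\ge\frac9{10} \tag{13}$$
*for all $\sigma\ge4$ and all $\mathbf P\in\mathcal P(\xi\mapsto\xi/\sigma)$. Then $A\ge cn^{1/12}$.*

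When $\sigma$ is known, Theorem 1(d) gives (13) with a universal constant $A$.

## 4. A TYPICAL EXAMPLE

Let $J(\xi)=(\xi/\sigma)^\alpha$, with $\sigma$ and $\alpha\ge1$ fixed, and let $r$ be small. For fixed $\delta>0$, the remainder (12) has order $r^{1+1/\alpha}$. For $0\le\delta\le\sqrt r$, it has order $r^{1+1/(2\alpha)}$.

In the regular case $\alpha=1$, Theorem 1(b) gives, at any fixed confidence level,
$$\Gamma(\hat g)-\inf_{g\in\mathcal G,\ d_g\le d}\Gamma(g)\lesssim\sigma\Big(\frac{d\log(em/d)}n\Big)^{3/4}. \tag{14}$$
For comparison, consider a bound $(1+\delta)\mathcal E(g)+r^2/\delta$ with $\mathcal E(g)$ of order one. Optimizing over $\delta$ gives only the exponent $1/2$ in (14).

If the $F_i$ have densities of at least $1/\sigma$ throughout the sides of a box, then (4) holds with $H(\xi)=\xi/(8\sigma)$. Part (c) with $\lambda=0$ gives $\Gamma(\hat g)\le\Gamma(g)+16\sigma\rho_g^2+\varepsilon$ for all $g\in\mathcal G$. The exponent is then one, and neither $\sigma$ nor $d$ has to be known.

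Finally, suppose that $g_0$ has smoothness $s$, in the sense that $m=n$ and each $\mathcal G\cap V_{\{1,\dots,d\}}$ contains a function with excess risk $O(d^{-s(\alpha+1)})$. Part (a) with $\lambda=0$ gives the rate
$$\min_d\Big\{d^{-s(\alpha+1)}+(d/n)^{\frac{\alpha+1}{2\alpha}}\Big\}\asymp n^{-\frac{s(\alpha+1)}{2\alpha s+1}}.$$
For such ordered approximations, this is the rate of [18, Section 4] without its logarithmic factor.

## 5. PROOFS

Put $e_i(y)=1\{Y_i\le y\}-F_i(y)$ and $\tau=2\sqrt{t/n}$, so that $\rho_g=4r_g+3\tau$. For two functions $f,g$, let $I_i$ be the interval between $f_i$ and $g_i$. Define
$$\nu(f,g)=(\Gamma_n-\Gamma)(f)-(\Gamma_n-\Gamma)(g),\qquad \nu'(f,g)=\frac1n\sum_i\int_{I_i}(F_i-\beta)e_i\,dy,$$
$$\Lambda(f,g)=\frac1n\sum_i\int_{I_i}(F_i-\beta)^2\,dy,\qquad N(f,g)=\tfrac45(r_f+r_g+\tau)\|f-g\|.$$

Lemma 4 controls the random terms. Lemmas 5 and 6 quantify the gain from the correction in (9). Together they yield Theorem 1. The lower bounds, which rest on Lemma 7, come last.

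**Lemma 4.** *There is an event $\mathbf A$ of probability at least $1-e^{-t}$ on which, for all $\beta$ and all $f,g$ in the span of the dictionary,*
$$|\nu(f,g)|\le N(f,g),\qquad|\Delta_n(f,g)-\Delta(f,g)|\le\tfrac12N(f,g),\qquad|\nu'(f,g)|\le4N(f,g).$$

**Proof.** Let $V$ be a linear space of dimension $k\ge1$, and let $T=(T_1,\dots,T_n)$ have independent coordinates. Define
$$\Phi_v=\sup_{h,h'\in V}\frac1n\sum_iv_i1\{h_i'\ge0\}\big(1\{T_i\le h_i\}-\mathbf P(T_i\le h_i)\big),\qquad\Phi(V,T)=\sup_{v\in V,\ \|v\|=1}\Phi_v .$$
These are suprema of jointly Borel functions over Euclidean sets, so they are universally measurable.

Fix $v$ with $\|v\|=1$, and let $Q$ put mass $v_i^2/n$ on $i$. Given $T$, each of the classes $\{\{i:T_i\le h_i\}:h\in V\}$ and $\{\{i:h_i'\ge0\}:h'\in V\}$ has VC dimension at most $k$ [21]. By [10], each is covered by $e(k+1)(2e/u)^k\le(4e^2/u)^k$ balls of $L_1(Q)$-radius $u$, for $0<u\le1$. Use this at radius $u^2/4$. It follows that a family of intersections with pairwise $L_2(Q)$-distances above $u$ has at most $(4e/u)^{4k}$ members.

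Dudley's inequality [6, Corollary 13.2] bounds the expected maximum of a centered process with sub-Gaussian increments, on a set of diameter at most one, by $12\int_0^{1/2}\sqrt{\log M(u)}\,du$. Here $M$ is the packing number. After symmetrization, this and Jensen's inequality give
$$\mathbf E\Phi_v\le\frac{24}{\sqrt n}\int_0^{1/2}\sqrt{4k\log(4e/u)}\,du\le24\sqrt{\frac{k(2+\log8)}n}\le49\sqrt{\frac kn}.$$

Changing $T_i$ changes $\Phi_v$ by at most $|v_i|/n$. The bounded differences inequality in exponential form [6, Section 6.1] yields $\mathbf Ee^{z(\Phi_v-\mathbf E\Phi_v)}\le e^{z^2/(8n)}$ for $z>0$. The unit sphere of $V$ has a $1/2$-net with at most $5^k$ points. The sum defining $\Phi_v$ is linear in $v$, so $\Phi(V,T)$ is at most twice the maximum of $\Phi_v$ over this net. Hence
$$\mathbf Ee^{z\Phi(V,T)/2}\le5^k\exp\Big[49z\sqrt{k/n}+\frac{z^2}{8n}\Big].$$
Chernoff's bound gives, for $x>0$,
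$$\mathbf P\Big(\Phi(V,T)>100\sqrt{k/n}+\sqrt{2x/n}\Big)\le e^{-x}. \tag{15}$$
By Jensen's inequality, the exponential moment bound, and hence (15), also holds for any conditional expectation of $\Phi(V,T)$.

Let $Y'$ be an independent copy of $Y$. For each pair $S,S'$ with $V=V_{S\cup S'}\ne\{0\}$, apply (15) with $x=D(S)+D(S')+t$ to
$$\Phi_1=\Phi(V,Y)\qquad\text{and}\qquad\Phi_2=\mathbf E[\Phi(V,Y\vee Y')\mid Y].$$
By (5), all these bounds hold on an event $\mathbf A$ of probability at least $1-e^{-t}$. This event does not involve $\beta$.

Given $f\ne g$, choose $S,S'$ attaining $D_f,D_g$, and put $v=f-g$. On $\mathbf A$,
$$\Phi_1\vee\Phi_2\le102\sqrt{(D_f+D_g)/n}+\sqrt{2t/n}\le N(f,g)/\|v\|.$$
Since
$$\nu(f,g)=\int_0^1\frac1n\sum_iv_ie_i(g_i+uv_i)\,du,$$
taking $h'=0$ shows that $|\nu(f,g)|\le\Phi_1\|v\|$. The same argument on the two halves of the segment from $g$ to $f$ gives the second claim.

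For the third claim, write
$$\nu'(f,g)=\int_0^1\frac1n\sum_i|v_i|\,[(F_i-\beta)e_i](g_i+uv_i)\,du,$$
and use the identities
$$|v_i|=v_i1\{v_i\ge0\}+(-v_i)1\{-v_i\ge0\},$$
$$F_i(y)e_i(y)=\mathbf E\big[1\{Y_i\vee Y_i'\le y\}-F_i(y)^2\mid Y\big].$$
They give $|\nu'(f,g)|\le(2\Phi_2+2\beta\Phi_1)\|v\|\le4N(f,g)$. □

**Lemma 5.** *Let $K(f,g)$ have coordinates $\frac12(f_i+g_i)+\frac12\int_{I_i}(\beta-1\{Y_i\le y\})\,dy$. Then*
$$\Gamma(K(f,g))\le\frac{\Gamma(f)+\Gamma(g)}2-\frac12\Lambda(f,g)-\frac12\nu'(f,g).$$

**Proof.** Fix $i$. Write $I_i=[a,b]$, let $z$ be the point of $[a,b]$ nearest to $Y_i$, and put $\phi(x)=\int_0^x(F_i-\beta)\,dy$. The $i$-th coordinate of $K(f,g)$ is the convex combination $\frac{1-\beta}2a+\frac\beta2b+\frac12z$. The value of $\phi$ at this point is therefore at most
$$\frac{1-\beta}2\phi(a)+\frac\beta2\phi(b)+\frac12\phi(z)=\frac{\phi(a)+\phi(b)}2+\frac12\int_a^b(\beta-1\{Y_i\le y\})(F_i(y)-\beta)\,dy .$$
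Substitute $\beta-1\{Y_i\le y\}=-(F_i(y)-\beta)-e_i(y)$ and average over $i$. □

**Lemma 6.** *Suppose that (2) holds on a box. For $f,g\in\mathcal G$ and $\xi=\|f-g\|/2$, we have $\Lambda(f,g)\ge\xi J(\xi)^2$.*

**Proof.** Assume $\xi>0$, and put $\ell_i=|f_i-g_i|/2$. If the midpoint of $I_i$ is at least $g_{0,i}$, let $h_i=g_{0,i}+\ell_i$. Otherwise let $h_i=g_{0,i}-\ell_i$. Then $h$ lies in the box and $\|h-g_0\|=\xi$.

The interval $I_i'$ between $g_{0,i}$ and $h_i$ is obtained by shifting one half of $I_i$ towards $g_{0,i}$. On each side of $g_{0,i}$, the function $|F_i-\beta|$ is nondecreasing in the distance from $g_{0,i}$. So $\int_{I_i'}(F_i-\beta)^2\le\int_{I_i}(F_i-\beta)^2$. By (2) and the Cauchy–Schwarz inequality,
$$\xi^2J(\xi)^2\le\mathcal E(h)^2=\Big(\frac1n\sum_i\int_{I_i'}|F_i-\beta|\Big)^2\le\Lambda(f,g)\,\frac1n\sum_i\ell_i\le\Lambda(f,g)\,\xi .\qquad\square$$

**Proof of Theorem 1.** We work on $\mathbf A$. Each $g\in\mathcal G$ has a neighbor $g'\in\mathcal F$ with $r_{g'}\le r_g$ and $\mathcal E(g')\le\mathcal E(g)+\varepsilon$. It therefore suffices to prove the bounds for $g\in\mathcal F$, without the terms in $\varepsilon$.

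Define
$$X=\mathbf E_\pi\big[\mathcal E(f)-\tfrac12\Delta(f,f')+N(f,f')\big].$$
Since $0\le\Delta(f,f')\le(\mathcal E(f)+\mathcal E(f'))/2$ and $\bar g=\mathbf E_\pi(f+f')/2$, we have
$$\mathbf E_\pi\mathcal E(f)\le2X,\qquad\mathcal E(\bar g)\le X. \tag{16}$$
Moreover, $\hat g=\mathbf E_\pi[\frac12\cdot\frac{f+f'}2+\frac12K(f,f')]$. Convexity and Lemmas 4 and 5 give
$$\mathcal E(\hat g)\le X-\tfrac14\mathbf E_\pi\Lambda(f,f'). \tag{17}$$

We now bound the two sides of (8). By Lemma 4, replacing $\Gamma_n$ and $\Delta_n$ in (7) by $\Gamma$ and $\Delta$ costs at most $\frac54N(f,g)=(r_f+r_g+\tau)\|f-g\|$. The terms in $r_f$ cancel, leaving
$$U(f,g)\ge\mathcal E(f)-\mathcal E(g)+\tfrac12\Delta(f,g)-(4r_g+\tau)\|f-g\|+w(\|f-g\|).$$
On the other side, symmetry in $f,f'$ and Lemma 4 give
$$\begin{aligned}\mathbf E_\pi U(f,f')&=\mathbf E_\pi\big[\tfrac12\Delta_n(f,f')-(r_f+r_{f'})\|f-f'\|+w(\|f-f'\|)\big]\\&\le\mathbf E_\pi\big[\tfrac12\Delta(f,f')-N(f,f')+\tau\|f-f'\|+w(\|f-f'\|)\big].\end{aligned}$$
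Insert both bounds in (8), and use $\mathbf E_\pi\|f-f'\|\le2\mathbf E_\pi\|f-g\|$. We obtain
$$X-\mathcal E(g)\le\mathbf E_\pi\big[\rho_g\|f-g\|-w(\|f-g\|)-\tfrac12\Delta(f,g)\big]+\mathbf E_\pi w(\|f-f'\|). \tag{18}$$

*Parts (b) and (d).* For $u\ge0$, distinguishing whether or not $J(\xi)^2\le8u$ shows that
$$2u\xi-\tfrac14\xi J(\xi)^2\le2uJ^{-1}(\sqrt{8u}). \tag{19}$$
In (b), the first expectation in (18) is nonpositive. By (17),
$$\mathcal E(\hat g)-\mathcal E(g)\le\mathbf E_\pi\big[\lambda\|f-f'\|-\tfrac14\Lambda(f,f')\big].$$
Now apply Lemma 6 and (19) with $u=\lambda$.

In (d), Lemma 6 gives $w(\|f-f'\|)\le\Lambda(f,f')/4$. Hence
$$\mathcal E(\hat g)-\mathcal E(g)\le\mathbf E_\pi\big[\rho_g\|f-g\|-w(\|f-g\|)\big],$$
and we apply (19) with $u=\rho_g$.

*Parts (a) and (c).* Put $\rho=\rho_g+\lambda$. Another use of the triangle inequality in (18) gives
$$X-\mathcal E(g)\le\mathbf E_\pi\big[\rho\|f-g\|-\tfrac12\Delta(f,g)\big]. \tag{20}$$
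Under (4), the integrand is at most $\rho H^{-1}(2\rho)$. With (16) and (17), this proves (c).

Under (2), for $h\in\mathcal G$ and $\eta>0$,
$$\rho\|h-g_0\|\le\eta\,\mathcal E(h)+\rho J^{-1}(\rho/\eta).$$
Apply this to $f$ and to $g$. Then (20) and (16) give
$$X\le(1+\eta)\mathcal E(g)+2\eta X+2\rho J^{-1}(\rho/\eta).$$
For $\eta=\delta/5$ we have $(1+\eta)/(1-2\eta)\le1+\delta$ and $2/(1-2\eta)\le4$. This proves (a). □

**Remark (unbounded classes).** Let $\mathcal G$ be an unbounded Borel set, and fix $t$. Choose $h\in\mathcal G$ with $D_h$ minimal, and put
$$B_S=\Big\{f\in\mathcal G\cap V_S:\ \Gamma_n(f)-\Gamma_n(h)\le\big(256\sqrt{D(S)/n}+\tau\big)\|f-h\|\Big\}.$$
Run the procedure on $\mathcal G\cap\{f:\|f-h\|\le R\}$, where $R$ is the least positive integer for which this set contains all the bounded $B_S$. The proof above is deterministic on $\mathbf A$, so it applies to this random class.

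Part (a) then holds for every $g\in\mathcal G$. To see this, suppose that its right side is finite, and let $S$ attain $D_g$. On $\mathbf A$, every $f\in B_S$ has $\mathcal E(f)\le\mathcal E(h)+\rho_g\|f-h\|$. Since $J$ eventually exceeds $5\rho_g$, condition (2) makes $B_S$ bounded. If $g\in B_S$, we are done. Otherwise Lemma 4 gives $\Gamma(h)<\Gamma(g)$, and the bound for $h$ implies the bound for $g$.

The lower bounds use the standard hypercube and $\chi^2$-mixture methods [17, Chapter 2], with a two-stage prior. For $a,\kappa\in(0,1/2]$ and $\omega\in\{-1,1\}^n$, let $\mathbf P_\omega$ be the product law with
$$Y_i=a(1+Z_i)/2,\qquad Z_i\in\{-1,1\},\qquad\mathbf EZ_i=\kappa\omega_i .$$
Its median is $g_0=a(1+\omega)/2$. Truncating an estimator to $[0,a]^n$ does not increase its risk, and
$$\mathcal E\big(a(1+s)/2\big)=\frac{\kappa a}4\big(1-\langle s,\omega\rangle\big),\qquad s\in[-1,1]^n. \tag{21}$$

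**Lemma 7.** *(i) If $J$ is admissible and $J(2a)\le\kappa/2$, then $\mathbf P_\omega\in\mathcal P(J)$ for all $\omega$.*

*(ii) Let $\mu\in[-\kappa,\kappa]^n$ be random. Given $\mu$, let the $\omega_i$ be independent with means $\mu_i/\kappa$, and then draw $Y$ from $\mathbf P_\omega$. Given $\mu$, the $Z_i$ are independent with means $\mu_i$. Moreover,*
$$\omega=\mu/\kappa+\zeta+\zeta',$$
*where $|\zeta_i|\le2\kappa$ and the $\zeta_i$ are independent and centered given $\mu$. Given $(\mu,Z)$, the $\zeta_i'$ are independent and centered, with variances at most one.*

**Proof.** (i) Let $h\in[0,1]^n$, $u=|h_i-g_{0,i}|\le1$ and $\xi=\|h-g_0\|$. Coordinate $i$ contributes at least $\varphi(u)=\max\{\kappa u/2,(u-a)/2\}$ to $n\mathcal E(h)$.

Put $L=J(2a)/(2a)$, so that $L\le\min\{\kappa/(4a),1/4\}$. Treating $u\le2a$ and $u>2a$ separately gives $\varphi(u)\ge Lu^2$. Thus $\mathcal E(h)\ge L\xi^2\ge\xi J(\xi)$ if $\xi\le2a$.

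Since $u+a\le3/2$, we also have $\varphi(u)\ge(u^2-a^2)/3$. Thus $\mathcal E(h)\ge(\xi^2-a^2)/3\ge\xi^2/4\ge\xi J(\xi)$ if $\xi>2a$.

(ii) The pairs $(\omega_i,Z_i)$ are independent given $\mu$. Put $b_i=\mu_i/\kappa$, $\zeta_i=\mathbf E[\omega_i\mid\mu,Z]-b_i$ and $\zeta_i'=\omega_i-\mathbf E[\omega_i\mid\mu,Z]$. Bayes' formula gives
$$\zeta_i=\frac{\kappa Z_i(1-b_i^2)}{1+\kappa b_iZ_i},$$
so $|\zeta_i|\le2\kappa$. The other claims follow from the definitions. □

**Proof of Theorem 2.** Let $k=\lfloor\log_2(1+m/d)\rfloor$ and $q=\sqrt{dk/n}$. Then $r^2/3\le q^2\le2r^2\le1/2$. Split $\{1,\dots,n\}$ into $dk$ cells with sizes between $1/(2q^2)$ and $2/q^2$, and group them into $d$ blocks of $k$ cells.

The dictionary consists of the indicators of all nonempty unions of cells within one block. There are $d(2^k-1)\le m$ of these, and we repeat some to reach $m$. Every $\{0,a\}$-valued function that is constant on cells has $d_g\le d$.

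Put $u=\sqrt q$ for a general estimator, and $u=q$ for an estimator in the span. The latter is constant on cells. Set
$$b=\min\{1,4\delta+u\},\qquad\kappa=\frac q{20b}\le\frac1{20},\qquad a=\tfrac12J^{-1}(\kappa/2).$$
Then Lemma 7(i) applies. Let $\theta\in\{-1,1\}^n$ be constant on cells, with independent uniform signs, and use Lemma 7(ii) with $\mu=\kappa b\theta=q\theta/20$.

After truncation, write $\tilde g=a(1+s)/2$. Let $g_\theta=a(1+\theta)/2$. By (21),
$$\mathcal E(\tilde g)-(1+\delta)\mathcal E(g_\theta)=\frac{\kappa a}4T,\qquad T=\langle\theta-s,\omega\rangle-\delta(1-\langle\theta,\omega\rangle). \tag{22}$$

Let $v\in[-1,1]^n$ be a function of $(\theta,Z)$, assumed constant on cells in the case $u=q$. We claim that
$$\mathbf E\langle v,\zeta\rangle^2\le(3b/20)^2,\qquad\mathbf E\langle v,\zeta'\rangle=0,\qquad\mathbf E\langle v,\zeta'\rangle^2\le1/n\le b^2. \tag{23}$$
The statements on $\zeta'$ follow by conditioning on $(\theta,Z)$. If $u=\sqrt q$, then $|\langle v,\zeta\rangle|\le2\kappa\le b/10$. If $u=q$, the average of $\zeta$ over each cell has $L_2(\mathbf P)$-norm at most $2\sqrt2\,\kappa q\le3b/20$, and Minkowski's inequality gives the claim.

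The laws of one sign with means $\pm q/20$ have Kullback–Leibler divergence at most $4(q/20)^2$. By Pinsker's inequality, the two possible laws of $Z$ on a cell are at total variation distance at most $1/10$. So $\mathbf E|\mathbf E[\theta_i\mid Z]|\le1/10$ for every $i$. With (23),
$$\mathbf E\langle s,\omega\rangle\le b/10+3b/20=b/4 .$$
Also $\mathbf E\langle\theta,\omega\rangle=b$ and $\delta(1-b)\le b/4$. Hence $\mathbf ET\ge b/2$.

On the other hand, $T\le\langle\theta-s,\omega\rangle$. By (23) with $v=(\theta-s)/2$, this upper bound has $L_2(\mathbf P)$-norm at most $5b$. The Cauchy–Schwarz inequality gives
$$b/2\le\mathbf ET\le b/4+5b\sqrt{\mathbf P(T\ge b/4)}.$$
So, with probability at least $1/400$, the difference in (22) is at least
$$\frac{\kappa ab}{16}=\frac q{640}J^{-1}\Big(\frac q{40b}\Big).$$
Since $q\asymp r$ and $b\le4\delta+u$, (11) shows that this has the order claimed in each case. The event in (10) thus has probability at least $1/400$ on average over $\omega$, and hence under some $\mathbf P_\omega$. □

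**Proof of Theorem 3.** Split $\{1,\dots,n\}$ into $d$ blocks of size $M=d^2$. Let $u_1,\dots,u_M$ be the rows of a Hadamard matrix whose first row consists of ones. The basis consists of the vectors equal to $(1+u_k)/2$ on one block and to zero elsewhere.

Form $\theta\in\{-1,1\}^n$ by choosing a row uniformly and independently for each block. Put
$$a=\tfrac12,\qquad g_\theta=\frac{1+\theta}4,\qquad\eta^2=\frac{\log M}{32M}.$$
Then $n\eta^2=(d\log d)/16$ and $D_{g_\theta}\le Cn\eta^2$. By Lemma 7(i), assumption (13) applies to every $\mathbf P_\omega$ with $\sigma=2/\kappa$. It therefore also applies when $\omega$ is random.

It suffices to bound $\max\{A,1\}$ from below, so we assume $A\ge1$. After truncation, write $\tilde g=p/2$ with $p\in[0,1]^n$, and let $\bar p=\langle p,1\rangle$. By (21),
$$4(\Gamma(\tilde g)-\Gamma(0))=-\kappa\langle p,\omega\rangle .$$
Under any prior as in Lemma 7(ii), Chebyshev's inequality shows that with probability at least $15/16$,
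$$\kappa\langle p,\omega\rangle\le\langle p,\mu\rangle+2\kappa^2\bar p+4\kappa\sqrt{\bar p/n}. \tag{24}$$

*First prior.* Take $\mu_i=-\eta$ and $\kappa=\sqrt\eta/2$, which is allowed for large $d$. On the event (24),
$$4(\Gamma(\tilde g)-\Gamma(0))\ge\eta\bar p/2-2\sqrt{\eta\bar p/n}\ge\eta\bar p/4-4/n .$$
Compare this with (13) at $g=0$, where $D_0=2$, and note that $1/(n\eta)\le(n\eta^2)^{-3/4}$. With probability more than $4/5$,
$$\bar p\le p_0:=C_0A(n\eta^2)^{-3/4}, \tag{25}$$
where $C_0\ge1$ is universal. If $p_0>1/16$, then $A\ge c(n\eta^2)^{3/4}$ and we are done. So assume $p_0\le1/16$.

*Second prior.* Take $\mu_i=-\eta+2\eta\theta_i$ and $\kappa^2=\eta/(32p_0)$. We have $\eta/2\le\kappa^2\le\eta(n\eta^2)^{3/4}$, and the last expression tends to zero as $d\to\infty$. Hence $3\eta\le\kappa\le1/2$ for large $d$, so this prior is allowed.

Let $\chi^2$ be the divergence of the law of $Z$ under the second prior from its law under the first. Let $\theta'$ be an independent copy of $\theta$. By orthogonality of the rows,
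$$1+\chi^2=\mathbf E\prod_{i=1}^n\Big(1+\frac{4\eta^2\theta_i\theta_i'}{1-\eta^2}\Big)\le\Big(1+\frac{e^{8\eta^2M}}M\Big)^d\le\exp(d^{-1/2}).$$
The event (25) depends only on $Z$. For large $d$, it therefore has probability at least $3/4$ under the second prior.

At least half of the $\theta_i$ equal one. Chebyshev's inequality, given $\theta$, shows that with probability at least $15/16$,
$$\kappa\langle(1+\theta)/2,\omega\rangle\ge\eta/2-4\kappa/\sqrt n. \tag{26}$$
The events in (13), (24), (25) and (26) thus have a nonempty intersection. On it, for large $d$,
$$4(\Gamma(\tilde g)-\Gamma(g_\theta))\ge\frac\eta2-(\eta+2\kappa^2)p_0-\frac{8\kappa}{\sqrt n}\ge\frac{3\eta}8-\frac4{\sqrt n}\ge\frac\eta4,$$
while (13) gives
$$\Gamma(\tilde g)-\Gamma(g_\theta)\le CA\eta^{3/2}/\kappa\le CA\eta\sqrt{p_0}.$$
It follows that $A\sqrt{p_0}\ge c$. By the definition of $p_0$, this means $A\ge c(n\eta^2)^{1/4}\ge cn^{1/12}$. □
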